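# WHAT IS A CORRECTION WORTH? SHARP EXCHANGE RATES BETWEEN CORRECTED AND FRESH LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reviewing a noisy dataset leaves records that show two labels for one instance, before and after correction. We determine how much more such records can be worth than clean labels on new instances. With $K$ classes, any learner that uses $n$ uniformly sampled corrections and a noisy pool can be replaced by one that uses $m\ge 2n$ fresh clean labels, an enlarged pool, and no corrections. On every distribution, the expected error grows by a factor of at most $(1+O(\sqrt{n\log K/m}))^2$, up to a small additive term. We prove a matching lower bound. The worst-case value of one correction is therefore $\Theta(\log K)$ fresh labels, however small the target error. The result assumes no noise model and no hypothesis class. For cross-entropy we find the exact worst-case factor, $(m+1)/(m+1-n)$. When the ground truth is a function in a VC class and the pool is large, the exchange rate is one. Under a standard hardness assumption, no such exchange is possible in polynomial time.

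## 1 INTRODUCTION

A curator with a large noisy dataset can spend a small expert budget in two ways. The expert can review existing examples, which produces records $(x,\tilde y,y)$ containing the original label and its correction. Alternatively, the expert can label new examples, which produces only $(x,y)$. Anonymous (2026) formalizes the first option as *Learning from Partially Corrected Labels* (PCL) and shows that randomly audited records identify an unrestricted instance-dependent noise process.

Fresh labels do not identify the noise process, but they do identify the clean risk. For prediction, then, the case for corrections has to be quantitative. The PCL paper offers two kinds of evidence: a record carries Fisher information about the annotation mechanism, and a method that uses records beats a fresh-label baseline at equal budget in several experiments. Neither compares records with the best possible use of fresh labels. We ask: *how many fresh clean labels does it take to do whatever can be done with $n$ corrections?*

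The difficulty is that the original label can help in arbitrary ways. It may mark which clean labels are atypical, or reveal something only in combination with the clean label. One generic answer follows from the reduction of Hopkins et al. (2024). Run the given learner on all $K^n$ possible corrections of $n$ pool examples, and select among the outputs using fresh labels. To come within a constant factor of a learner with error $\rho$, this uses about $n\log K/\rho$ labels. At the usual rate $\rho\approx d/n$, that cost is quadratic in $n$. It leaves open whether corrections become ever more valuable as models become more accurate.

We show that they do not. The factor $1/\rho$ can be removed entirely, while the factor $\log K$ is necessary. The reason is that the pool already conveys almost everything that noisy labels say on their own. What a record adds beyond this can be charged to instances whose clean label is unpredictable, and such instances are rare whenever the given learner is accurate. The same principle gives an exact constant for cross-entropy. Our upper bounds are statistical, and we show that the computational value of corrections can be much larger.

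## 2 EXCHANGING CORRECTIONS FOR FRESH LABELS

We define the two kinds of learner, exhibit an advantage for corrections, and prove that no larger advantage exists. We then treat cross-entropy, deterministic ground truth, and running time. Logarithms are natural unless a base is shown.

### 2.1 Setting and Learners

Let $\mathcal X$ be a standard Borel space and let $\mathcal Y$ have $K\ge2$ elements. An arbitrary distribution $P$ generates an instance $X$, a noisy label $\tilde Y$ and a clean label $Y$.

**Definition 1** (Paired and fresh learners). For $1\le n\le N$, an *$(n,N)$ paired learner* receives $N$ independent draws of $(X,\tilde Y)$ and the clean labels of the first $n$. An *$(m,N')$ fresh learner* receives $N'$ independent draws of $(X,\tilde Y)$ and $m$ further independent draws of $(X,Y)$. Each learner is a Borel map from its data and a test instance to a probability vector $\hat p$ on $\mathcal Y$.

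Paired learning is PCL with uniform audits. For a learner $A$ and an independent test example $(X,Y)$, write
$$\operatorname{err}_P(A)=\mathbb E[1-\hat p_Y],\qquad \operatorname{CE}_P(A)=\mathbb E[-\log \hat p_Y].$$
The first quantity is the error probability of a label drawn from $\hat p$. Internal randomness can be averaged out without increasing either quantity. The comparison is governed by
$$\kappa=\frac{n\log K}{m}.$$

### 2.2 From Separation to Simulation

Corrections can beat any use of fresh labels, even when the noise rate is small and the pool is unlimited.

**Theorem 2** (Separation). *Let $m\ge2n$, and let $\tau\in(0,1]$ satisfy $n\tau\ge32+\log^2K$. There are a finite $\mathcal X$ and an $(n,n)$ paired learner $A$ with the following property. For every $N'$ and every $(m,N')$ fresh learner $B$, some $P$ with $P(\tilde Y\ne Y)\le\tau$ satisfies*
$$\operatorname{err}_P(B)\ge\Big(1+\frac{\sqrt\kappa}{5000}\Big)^2\operatorname{err}_P(A),\qquad \frac{\tau}{4(1+\kappa)}\le \operatorname{err}_P(A)\le\tau .$$

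The proof is in Appendix A.1. In the construction, the difference $Y-\tilde Y$ reveals about $\log_2K$ bits of a parameter that either label alone conceals. Our main theorem says that no other use of a correction record can do better.

**Theorem 3** (Simulation). *Let $\delta\in(0,\frac12]$, $J=\lceil\log_2(1/\delta)\rceil$ and $m\ge\max\{2n,8J\}$. For every $(n,N)$ paired learner $A$ there is an $(m,N')$ fresh learner $B$ such that, for every $P$,*
$$\operatorname{err}_P(B)\le\big(1+20\sqrt\kappa\big)^2\big(\operatorname{err}_P(A)+\delta\big). \tag{1}$$
*Its pool size is*
$$N'=N+(J+1)\big\lceil256\,mJ\log(eK/\delta)\big\rceil=N+O\big(m\log^3(K/\delta)\big).$$

The proof is in Appendices A.2 and A.3. The learner $B$ does not depend on $P$, so it inherits every expected-error guarantee of $A$, under whatever assumptions that guarantee requires. The enlargement of the pool is negligible when $m\log^3(K/\delta)\ll N$.

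Up to the term $\delta$, Theorems 2 and 3 show that matching a paired learner within a factor $1+\gamma$, for small $\gamma$, takes
$$m=\Theta\big(n\log K/\gamma^2\big)$$
fresh labels in the worst case. For binary labels and fixed $\gamma$, a correction is worth a bounded number of fresh labels. Equivalently, matching error $\rho$ to within a small additive $\varepsilon$ costs $\Theta(\rho^2\log K/\varepsilon^2)$ labels per correction. A large statistical advantage thus requires either a large label space or an accuracy target much finer than the error itself.

The proof first uses a minimax argument to pass to a Bayesian problem. There we bound the information lost by erasing the original label of one record. If the fresh learner already achieves error $r$ and the paired learner achieves $\rho$, the loss is $O(\rho\log(Kr/\rho))$ plus a term that the pool makes small. A better fresh predictor therefore lowers the information loss, which in turn yields a better predictor. The label costs of these rounds are summable, so no factor $\log(1/\rho)$ remains.

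Theorem 3 also covers structured corrections. Suppose $\tilde Y\in\Gamma(Y)$ for known nonempty sets $\Gamma(y)$ of size at most $D$, where $D\ge2$. Then Eq. 1 holds with $\kappa=n\log D/m$. If reviewers substitute at most $a$ tokens in a sequence of length $T$ over a vocabulary of size $v$, we may take $\log D=a\log(Tv)$.

### 2.3 Learning under Cross-Entropy

For probabilistic prediction, the factor can be determined exactly.

**Theorem 4** (Exact exchange law). *Let $m\ge n$ and $\delta>0$.*

*(i) For every $(n,N)$ paired learner $A$ there is an $(m,N')$ fresh learner $B$, with $N'=N+\lfloor n\log K/\delta\rfloor+1$, such that for every $P$,*
$$\operatorname{CE}_P(B)\le\frac{m+1}{m+1-n}\big(\operatorname{CE}_P(A)+\delta\big).$$

*(ii) For every $c<(m+1)/(m+1-n)$ there are finite spaces $\mathcal X,\mathcal Y$ and an $(n,n)$ paired learner $A$ with the following property. Every fresh learner $B$ with $m$ clean labels and any pool size has $\operatorname{CE}_P(B)>c\,(\operatorname{CE}_P(A)+1)$ for some $P$.*

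The proof is in Appendix A.4. The factor does not involve $K$, so it applies even when a label is an entire text. It also shows why experiments at equal budgets can overstate the value of corrections. At $m=n$ the ratio of losses can approach $n+1$, yet at $m=2n$ the factor is below two.

### 2.4 Deterministic Ground Truth and Efficient Learners

When the clean label is a learnable function of the instance, no extra clean labels are needed. Let $G_{\mathcal F}(M)$ be the largest number of labelings that a class $\mathcal F$ induces on $M$ points.

**Proposition 5** (Exchange rate one). *Let $\mathcal F$ be a countable class of Borel classifiers, let $\delta\in(0,1]$, and let the integer $L$ satisfy $L>9n\delta^{-2}\log G_{\mathcal F}(N+L+n+1)$. For every $(n,N)$ paired learner $A$ there is an $(n,N+L)$ fresh learner $B$ such that $\operatorname{err}_P(B)\le\operatorname{err}_P(A)+\delta$ whenever $Y=f(X)$ almost surely for some $f\in\mathcal F$.*

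The noise process is still unrestricted. For a binary class of VC dimension $d$, Sauer's lemma allows $L=\tilde O(nd/\delta^2)$.

Our fresh learners solve finite convex programs of exponential size. Some inefficiency is unavoidable under the *learning parity with noise* (LPN) assumption (Blum et al., 1993). At rate $\alpha$, this assumption concerns samples $(X,\langle X,\theta\rangle+E)$, with $X$ and the secret $\theta$ uniform in $\mathbb F_2^d$ and $E\sim\operatorname{Bernoulli}(\alpha)$. It says that polynomially many such samples cannot be distinguished from uniform ones in polynomial time.

**Proposition 6** (Computational value of corrections). *Fix $\alpha\in(0,\frac14]$ and assume LPN at rate $\alpha$. There is a family of binary problems on $\mathbb F_2^d$ on which a polynomial-time $(5d,5d)$ paired learner has error at most $\alpha+2^{-d}$. For no constant $c>0$ does a polynomial-time fresh learner, with polynomially many examples of both kinds, have error at most $\frac12-c$ throughout the family.*

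Both proofs are in Appendix A.5. In the second, the labels that survive review unchanged are noise-free, and only the record shows which labels those are.

## 3 RELATED WORK

**Trusted subsets and correction records.** Trusted data have been used to estimate transition matrices (Hendrycks et al., 2018) and to reweight examples (Ren et al., 2018). Tjandra & Wiens (2023) and Zhu et al. (2026) use examples that carry both labels to model instance-dependent noise. Our question comes from the Fisher-information comparison and the fresh-label baseline of Anonymous (2026, Corollary 6 and Figure 2). Double sampling (Tenenbein, 1970) and prediction-powered inference (Angelopoulos et al., 2023) use pairs to reduce variance. Such gains are consistent with Theorem 3, which permits a large exchange rate when $\varepsilon\ll\rho$.

**Privileged information.** The original label of a record is privileged information in the sense of Vapnik & Vashist (2009). Pechyony & Vapnik (2010) and Sharoni & Sabato (2023) analyze a particular empirical risk minimizer, and the latter suggest that the benefit of privileged information may be computational. Bokov et al. (2026) study its value through PAC-Bayesian bounds. We compare arbitrary learners, and we give the competitor the privileged variable on separate examples, which isolates the value of pairing.

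**Reductions and information bounds.** The closest general result we know is the enumeration argument of Hopkins et al. (2024), described in the introduction. Several of our tools are standard. Conditioning on the unordered sample follows Haussler et al. (1994b). Bounding Bayes risk through mutual information and the chain rule follows Haussler et al. (1994a) and Xu & Raginsky (2022). The telescoping step in Lemma 10 is the conditioning argument familiar from Raghavendra & Tan (2012). The lower bounds combine linear secret sharing (Shamir, 1979) with Assouad's method. The main new ingredients are the bound for one record in Lemma 9 and the recursion built on it.

## 4 CONCLUSION

In the worst case, a uniformly sampled correction is worth $\Theta(\log K)$ fresh labels for classification and a constant number for cross-entropy. These rates hold without assumptions on the learner or the noise, although the computational advantage of corrections can be superpolynomial. Our results concern expected risk and allow randomized predictors outside any prescribed class. They do not bound the gain from using noisy labels to choose which examples to review. We also leave open how far the enlargement of the pool in Theorem 3 can be reduced.

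## A PROOFS

### A.1 Proof of Theorem 2

**Construction.** Put $b=\lfloor\log_2K\rfloor$ and $q=2^b$, and identify $\mathbb F_q$ with a subset of $\mathcal Y$. Set
$$p=\min\{\tfrac12,32/\kappa\},\qquad \beta=\min\{1,\sqrt\kappa/8\},\qquad d=\lfloor n\tau p/4\rfloor .$$
Then $p\kappa=32\beta^2$. Since $\kappa\le\frac12\log K$, we have $n\tau\ge32+4\kappa^2$, and hence $n\tau p\ge16$. Therefore $d\ge\frac3{16}n\tau p$. Together with $b\ge\frac23\log K$, this gives
$$db\ge\tau p\kappa m/8=4\tau m\beta^2. \tag{2}$$

View $\theta\in\mathbb F_q^d$ also as a string of $db$ bits. The distribution $P_\theta$ has three disjoint regions.

- With probability $1-\tau$, $X$ is a dummy point and $Y=\tilde Y=0$.
- With probability $\tau p$, $X\in\mathbb F_q^d$ and $\tilde Y\in\mathbb F_q$ are independent and uniform, and $Y=\tilde Y+\langle X,\theta\rangle$.
- With probability $\tau(1-p)$, $X$ is uniform on $\{1,\dots,db\}$ and $\tilde Y=0$. The label $Y\in\{0,1\}$ equals bit $X$ of $\theta$ with probability $(1+\beta)/2$.

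The Bayes error is $R^*=\tau[p(1-1/q)+(1-p)(1-\beta)/2]$. In particular, $R^*\ge\tau p/2\ge\tau/(4(1+\kappa))$.

**The paired learner.** The learner $A$ solves the linear equations supplied by its $T\sim\operatorname{Bin}(n,\tau p)$ records from the second region. If they determine $\theta$, it predicts the bits of $\theta$ on the third region. In all other cases it predicts $0$, so its error is at most $\tau$.

Given $T$, a union bound over nonzero vectors shows that the equations fail to determine $\theta$ with probability at most $\min\{1,q^{d-T}\}\le2^{d-T}$. Averaging gives $2^d(1-\tau p/2)^n\le e^{-n\tau p/4}\le\frac1{16}$. Thus, for every $\theta$,
$$\operatorname{err}_{P_\theta}(A)\le R^*+\tau(1-p)\beta\, e^{-n\tau p/4}. \tag{3}$$

**Any fresh learner.** The law of $(X,\tilde Y)$ does not depend on $\theta$. Flipping bit $j$ changes the law of $(X,Y)$ only at the point $j$, whose mass is $w\le\tau/(db)$. The two laws of the data of $B$ therefore have Hellinger affinity $a\ge(1-w\beta^2)^m$. By Eq. 2, $a^2\ge\frac12$.

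The two error probabilities of any test between these laws sum to at least $a^2/2$. So, for uniform $\theta$, the prediction of $B$ at $j$ differs from bit $j$ with probability at least $\frac18$. Some $\theta$ therefore has $\operatorname{err}_{P_\theta}(B)\ge R^*+\tau(1-p)\beta/8$. By Eq. 3,
$$\operatorname{err}_{P_\theta}(B)-\operatorname{err}_{P_\theta}(A)\ge\tau\beta/32 .$$

If $\kappa\le64$, this gap is at least $(\sqrt\kappa/256)\operatorname{err}_{P_\theta}(A)$. If $\kappa>64$, then $\beta=1$ and $n\tau p\ge128\kappa$. Eq. 3 then gives $\operatorname{err}_{P_\theta}(A)\le33\tau/\kappa$, so the gap is at least $(\kappa/1056)\operatorname{err}_{P_\theta}(A)$. In both cases the ratio of errors is at least
$$1+\frac{\sqrt\kappa+\kappa}{2304}\ge\Big(1+\frac{\sqrt\kappa}{5000}\Big)^2. \qquad\square$$

### A.2 Auxiliary Lemmas

We place both learners on one array of $M=N'+m+1$ triples $(X_i,U_i,Y_i)$, where $U_i$ denotes the noisy label and $N'\ge N$. The pool has indices $-1,\dots,-N'$, the fresh examples have indices $1,\dots,m$, and the test example has index $m+1$. Write $\mathbf X$ for all $M$ instances and $V_t=(U_{-1},\dots,U_{-t})$.

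A fresh learner sees $(\mathbf X,Y_{1:m},V_{N'})$. The paired learner $A$ is run on indices $-1,\dots,-N$, with clean labels at $-1,\dots,-n$. Let $\ell_A$ and $\ell_B$ denote test losses, for either of our two losses. Call a law on arrays an *urn* if it is finitely supported and invariant under permutations of all $M$ indices.

**Lemma 7** (From urns to all distributions). *Let $c,\delta>0$, and let $\mathcal C$ be a permutation-invariant Borel set of arrays. Suppose that for every urn supported on $\mathcal C$ with $\mathbb E\ell_A<\infty$, some fresh learner has $\mathbb E\ell_B<c(\mathbb E\ell_A+\delta)$. Then a single fresh learner has $\mathbb E\ell_B\le c(\mathbb E\ell_A+\delta)$ under every product law $P^M$ with $P^M(\mathcal C)=1$.*

*Proof.* Identify $\mathcal X$ with a Borel subset of $\mathbb R$, and fix a sorted tuple $\mathbf x$ of $M$ instances. For $\omega\in(\mathcal Y^2)^M$, let $\Pi_{\mathbf x,\omega}$ attach the labels $\omega$ to $\mathbf x$ and arrange the triples uniformly at random. Let $\Omega$ be the finite set of $\omega$ for which this urn is supported on $\mathcal C$ and has $\mathbb E\ell_A<\infty$.

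Only finitely many inputs of a fresh learner have instances that sort to $\mathbf x$. A *table* $b$ assigns a strictly positive probability vector to each of them. For $\omega\in\Omega$, the function
$$F_\omega(b)=\mathbb E_{\Pi_{\mathbf x,\omega}}[\ell_b-c(\ell_A+\delta)]$$
is finite, convex and continuous on the convex set of tables.

Every mixture $\sum_\omega w_\omega\Pi_{\mathbf x,\omega}$ is an urn. By hypothesis, $\sum_\omega w_\omega F_\omega(b)<0$ for some table $b$. Here strict positivity is obtained by mixing in a small multiple of the uniform vector.

We use the following theorem of Fan et al. (1957). For finitely many real convex functions on a convex set, either some point makes all of them negative, or some convex combination of them is nonnegative everywhere. The second alternative has just been excluded. Hence some table has $F_\omega(b)<0$ for all $\omega\in\Omega$.

By continuity, this table can be taken rational. For each pattern of ties in $\mathbf x$, fix an enumeration of the rational tables and choose the first that works. The choice is Borel in $\mathbf x$ and defines a fresh learner $B$.

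Under $P^M$, conditionally on the multiset of triples, the array has one of the laws $\Pi_{\mathbf x,\omega}$. The desired inequality holds for each such law supported on $\mathcal C$, trivially so when $\mathbb E\ell_A=\infty$. Integrating proves the claim. $\square$

From now on an urn is fixed, so all variables take finitely many values. **All entropies, mutual informations and predictors are implicitly conditional on $\mathbf X$.** Let $R(Y\mid W)$ be the smallest error probability of a predictor of $Y$ from $W$. A permutation of the indices preserves both the urn and the $\sigma$-field of $\mathbf X$. Hence all these quantities are unchanged when indices are relabeled.

We twice use the inequality
$$\sum_z\big(\sqrt{\mathbb P(z)}-\sqrt{\mathbb Q(z)}\big)^2\le\operatorname{KL}(\mathbb P\|\mathbb Q), \tag{4}$$
which follows from $\log x\le2(\sqrt x-1)$.

**Lemma 8** (Information and error). $\sqrt{R(Y\mid W)}\le\sqrt{R(Y\mid W,S)}+\sqrt{I(S;Y\mid W)}$.

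*Proof.* Let $E$ be the error event of an optimal predictor from $(W,S)$. Let $\mathbb Q$ keep the laws of $(W,S)$ and $(W,Y)$ but make $S$ and $Y$ conditionally independent given $W$. Then $\mathbb Q(E)\ge R(Y\mid W)$ and $\operatorname{KL}(\mathbb P\|\mathbb Q)=I(S;Y\mid W)$. The Euclidean triangle inequality and Eq. 4 give $\sqrt{\mathbb Q(E)}\le\sqrt{\mathbb P(E)}+\sqrt{\operatorname{KL}(\mathbb P\|\mathbb Q)}$. $\square$

**Lemma 9** (Information in one record). *Let $U,Y$ take values in $\mathcal Y$, and put $\xi=I(U;\Theta\mid W)$. Then*
$$I(U;\Theta\mid Y,W)\le\xi+H(Y\mid W,\Theta). \tag{5}$$
*If also $R(Y\mid W)\le r$ and $R(Y\mid W,\Theta)\le\rho$, where $0<\rho\le r$, then*
$$I(U;\Theta\mid Y,W)\le\rho\log\frac{4Kr}{\rho}+3\rho+2\xi. \tag{6}$$

*Proof.* The left side of Eq. 5 is at most $I(U;\Theta,Y\mid W)=\xi+I(U;Y\mid W,\Theta)$, which proves the first claim.

For Eq. 6, let $h=h(W)$ and $f=f(W,\Theta)$ be optimal predictors of $Y$, and set $\lambda=\rho/(4r)\le\frac14$. Write
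$$\mu(u)=\mathbb P(U=u\mid W),\quad \nu(u)=\mathbb P(U=u\mid W,\Theta),\quad \eta(y)=\mathbb P(Y=y\mid W,\Theta).$$
Define a kernel that does not depend on $\Theta$:
$$Q(u\mid y,W)=\begin{cases}\mu(u),&y=h,\\(1-\lambda)\mu(u)+\lambda/K,&y\ne h.\end{cases}$$
Nonnegativity of relative entropy gives
$$I(U;\Theta\mid Y,W)\le\mathbb EZ,\qquad Z=\log\frac{\mathbb P(U\mid Y,W,\Theta)}{Q(U\mid Y,W)}.$$

Let $T=\{Y\notin\{h,f\}\}$. On $T$ we have $Z\le\log(K/\lambda)$. Off $T$ we use $\mathbb P(U\mid Y,W,\Theta)\le\nu(U)/\eta(Y)$ and $-\log(1-\lambda)\le2\lambda$ to get
$$Z\le\log\frac{\nu(U)}{\mu(U)}+\log\frac1{\eta(Y)}+2\lambda\mathbf 1\{Y\ne h\}.$$
We bound the contributions of these three terms on $T^c$.

*First term.* Put $\Lambda=\mu(U)/\nu(U)$, so that $\mathbb E\log(1/\Lambda)=\xi$. Eq. 4 gives $\mathbb E(\sqrt\Lambda-1)^2\le\xi$. Also $\log\Lambda\le2(\sqrt\Lambda-1)\le1+(\sqrt\Lambda-1)^2$. Hence
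$$\mathbb E[\mathbf 1_{T^c}\log(1/\Lambda)]=\xi+\mathbb E[\mathbf 1_T\log\Lambda]\le2\xi+\mathbb P(T)\le2\xi+\rho .$$

*Second term.* The event $\{Y=f\}$ contributes
$$\mathbb E\Big[\eta(f)\log\frac1{\eta(f)}\Big]\le\mathbb E[1-\eta(f)]\le\rho.$$
For the event $\{Y=h\ne f\}$, use $x\log(1/x)\le x\log(1/\lambda)+\lambda$ and $\mathbb P(h\ne f)\le2r$. Its contribution is
$$\mathbb E\Big[\mathbf 1\{h\ne f\}\,\eta(h)\log\frac1{\eta(h)}\Big]\le\mathbb P(Y=h\ne f)\log\frac1\lambda+2\lambda r .$$

*Third term.* This contributes at most $2\lambda r$.

Finally, $\mathbb P(T)+\mathbb P(Y=h\ne f)=\mathbb P(Y\ne f)\le\rho$. Adding the bounds gives $\mathbb EZ\le\rho\log(K/\lambda)+2\rho+4\lambda r+2\xi$, which is Eq. 6. $\square$

The next lemma reduces $n$ records to one. Fix integers $k\ge n-1$, $s\ge N-1$ and $l,L\ge1$, with $k+l\le m$ and $s+L+1\le N'$. For $1\le i\le n$, define
$$\Theta=\big(Y_{k+2:k+l+1},\,Y_{-1},\dots,Y_{-n}\big),\qquad W_{i,t}=\big(Y_{\{1,\dots,k+1\}\setminus\{i\}},\,U_{1:i-1},\,V_t\big).$$
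Thus $\Theta$ consists of $n+l$ clean labels. For $t\ge N$, the pair $(W_{i,t},\Theta)$ contains a complete training set for $A$ on indices other than $i$.

**Lemma 10** (Two chain rules). *There are $t\in\{s+1,\dots,s+L\}$ and $j\in\{k+1,\dots,k+l\}$ such that*
$$\sum_{i=1}^nI(U_i;\Theta\mid W_{i,t})\le\frac1L\sum_{i=1}^nH(\Theta\mid W_{i,s+1}), \tag{7}$$
$$I(U_{1:n};Y_{j+1}\mid Y_{1:j},V_t)\le\frac1l\sum_{i=1}^nI(U_i;\Theta\mid Y_i,W_{i,t}). \tag{8}$$

*Proof.* For $t\ge s+1\ge n$, neither $\Theta$ nor $W_{i,t}$ contains a label with index $i$ or $-(t+1)$. Swapping these two indices gives
$$I(U_i;\Theta\mid W_{i,t})=I(U_{-(t+1)};\Theta\mid W_{i,t})=H(\Theta\mid W_{i,t})-H(\Theta\mid W_{i,t+1}).$$
Sum over $i$ and average over $t$. The sum telescopes, so some $t$ satisfies Eq. 7. For this $t$, the chain rule gives
$$\sum_{j=k+1}^{k+l}I(U_{1:n};Y_{j+1}\mid Y_{1:j},V_t)\le I(U_{1:n};\Theta\mid Y_{1:k+1},V_t)=\sum_{i=1}^nI(U_i;\Theta\mid Y_i,W_{i,t}).$$
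The smallest term on the left satisfies Eq. 8. $\square$

### A.3 Proof of Theorem 3

Fix an urn and put $\rho=\mathbb E\ell_A+\delta$. Define
$$R_{k,s}=R(Y_{m+1}\mid Y_{1:k},V_s),$$
which is nonincreasing in both indices. By Lemma 7, it suffices to show that $R_{m,N'}<(1+20\sqrt\kappa)^2\rho$. We may assume $\rho<1$. Let $L=\lceil256\,mJ\log(eK/\delta)\rceil$.

**Step 1: one round of improvement.** Let $k,s,l$ be as in Lemma 10, with $l\le m/2$. Suppose $R_{k,s}\le u\rho$ for some $u\ge1$. We claim that
$$\sqrt{\frac{R_{k+l,s+L}}{\rho}}\le1+\sqrt{\frac nl\Big(\log(Ku)+5+\frac{u}{128J}\Big)} . \tag{9}$$

Put $r=\min\{1,u\rho\}$, and take $t,j$ from Lemma 10. For each label in $\Theta$, the variable $W_{i,s+1}$ contains $k$ clean labels and $s$ noisy labels at distinct other indices. That label can therefore be predicted with error at most $r$. Fano's inequality gives
$$H(\Theta\mid W_{i,s+1})\le(n+l)\,r\log(eK/r)\le m\,u\rho\log(eK/\delta).$$
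By Eq. 7 and the choice of $L$,
$$2\sum_iI(U_i;\Theta\mid W_{i,t})\le \frac{nu\rho}{128J}.$$

Next, $R(Y_i\mid W_{i,t})\le r$ by relabeling, and $R(Y_i\mid W_{i,t},\Theta)\le\rho$ by running $A$. Apply Eq. 6 to each term of Eq. 8. Since $\log4+3<5$, we obtain
$$I(U_{1:n};Y_{j+1}\mid Y_{1:j},V_t)\le\frac{n\rho}l\Big(\log(Ku)+5+\frac u{128J}\Big).$$

Since $j\ge n$, we can also run $A$ on the records $1,\dots,n$ and $N-n$ pool examples. This shows that $R(Y_{j+1}\mid Y_{1:j},V_t,U_{1:n})\le\rho$. Lemma 8 now bounds $R(Y_{j+1}\mid Y_{1:j},V_t)=R_{j,t}$. As $R_{k+l,s+L}\le R_{j,t}$, Eq. 9 follows.

**Step 2: the schedule.** We perform rounds $a=J,J-1,\dots,0$, starting from $(k,s)=(n-1,N-1)$. Round $a$ increases $s$ by $L$ and $k$ by $l_a$, where
$$l_a=\Big\lceil\frac m{16}\Big(2^{-a}+\frac1J\Big)\Big\rceil\quad(1\le a\le J),\qquad l_0=\lceil m/4\rceil .$$
Because $m\ge8J\ge8$, every $l_a$ is at most $m/2$, and
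$$\sum_al_a\le \frac m8+J+\frac m4+1\le m-n+1.$$
So $k$ never exceeds $m$, and the final value of $s$ is $N'-1$. Every round meets the conditions of Lemma 10.

Let $u_a=2^{12}(1+\kappa)4^a$. Using $\kappa\le\frac12\log K$ and $\log K\ge\log2$, we have
$$\log(Ku_a)+5\le(21+2a)\log K. \tag{10}$$

**Step 3: contraction.** We show that $R_{k,s}\le u_a\rho$ at the start of round $a$. This holds for $a=J$, because $u_J\rho\ge4^J\delta\ge1$.

For $a\ge1$, we have both $n/l_a\le16\cdot2^an/m$ and $n/l_a\le8J$. Square Eq. 9, and use $(1+\sqrt x)^2\le2+2x$ and Eq. 10. This gives
$$\frac{R_{k+l_a,s+L}}\rho\le2+32\kappa\,2^a(21+2a)+\frac{u_a}8 .$$
Since $21+2a\le16\cdot2^a$, the first two terms sum to at most $512(1+\kappa)4^a=u_a/8$. The total is at most $u_a/4=u_{a-1}$, as required.

**Step 4: the last round.** We have $n/l_0\le4n/m$ and $u_0/(128J)\le32(1+\kappa)\le63\log K$. Eqs. 9 and 10 yield
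$$\sqrt{R_{m,N'}/\rho}\le1+\sqrt{4(21+63)\kappa}<1+20\sqrt\kappa .$$
This proves Theorem 3. $\square$

**Structured corrections.** Take $\mathcal C=\{U_i\in\Gamma(Y_i)\text{ for all }i\}$ in Lemma 7. In the kernel $Q$ of Lemma 9, replace the uniform law on $\mathcal Y$ by the uniform law on $\Gamma(y)$. Eq. 6 then holds with $D$ in place of $K$. Keep $K$ in Fano's inequality and in $L$, and replace it by $D$ everywhere else in Steps 1–4.

### A.4 Proof of Theorem 4

**(i) Upper bound.** Fix an urn and let $a=\mathbb E\ell_A<\infty$, now for logarithmic loss. Apply Lemma 10 with
$$k=n-1,\qquad l=m+1-n,\qquad s=N-1,\qquad L=\lfloor n\log K/\delta\rfloor+1.$$
Conditional entropy is the smallest expected logarithmic loss. Running $A$ on the two training sets used in Step 1 therefore gives
$$H(Y_i\mid W_{i,t},\Theta)\le a,\qquad H(Y_{j+1}\mid Y_{1:j},V_t,U_{1:n})\le a .$$
Also $H(\Theta)\le(m+1)\log K$. Combining Eqs. 5, 7 and 8,
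$$\begin{aligned}H(Y_{m+1}\mid Y_{1:m},V_{N'})&\le H(Y_{j+1}\mid Y_{1:j},V_t)\\&\le a+I(U_{1:n};Y_{j+1}\mid Y_{1:j},V_t)\\&\le a+\frac nl\Big(a+\frac{(m+1)\log K}L\Big)<\frac{m+1}{l}(a+\delta).\end{aligned}$$
Lemma 7 completes the proof.

**(ii) Sharpness.** Keep $l=m+1-n$. Let $q$ be a large prime, $\mathcal Y=\mathbb F_q^n\times\mathbb F_q^l$, and $\theta\in\mathbb F_q^{n(m+1)}$. The instance $X=(G,G')$ consists of independent uniform matrices with $n(m+1)$ columns, having $n$ and $l$ rows respectively. With $Z$ independent and uniform in $\mathbb F_q^l$, set
$$\tilde Y=(0,Z),\qquad Y=(G\theta,\;G'\theta+Z).$$
A uniform square matrix over $\mathbb F_q$ is singular with probability at most $\varepsilon=\sum_{i\ge1}q^{-i}=1/(q-1)$.

Each record supplies $m+1$ linear equations in $\theta$, so $n$ records supply a uniform square system. If it is nonsingular, $A$ outputs the true conditional law of $Y$. Otherwise it outputs the uniform law. Thus $\operatorname{CE}(A)\le(l+n\varepsilon)\log q$ for every $\theta$.

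Now take $\theta$ uniform. The pool, and the second components of the fresh and test labels, are independent of $\theta$ and of all the other data. Stack the matrices $G$ of the $m$ fresh instances and the test instance. When this square matrix is nonsingular, the test label is uniform on $\mathcal Y$ given the input of $B$. Hence some $\theta$ has $\operatorname{CE}(B)\ge(1-\varepsilon)(m+1)\log q$.

The resulting lower bound on $\operatorname{CE}(B)/(\operatorname{CE}(A)+1)$ tends to $(m+1)/l$ as $q\to\infty$. $\square$

### A.5 Proofs of Propositions 5 and 6

**Proposition 5.** Take $m=n$, and let $\mathcal C$ consist of the arrays whose clean labels agree with some member of $\mathcal F$. Fix an urn supported on $\mathcal C$, and let $\mathbf Y$ denote all $M$ clean labels. Then $H(\mathbf Y)\le\log G_{\mathcal F}(M)$.

The $\sigma$-field of $\mathbf Y$ is invariant under permutations. Swapping $i$ with $-(t+1)$ therefore gives
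$$I(U_i;\mathbf Y\mid U_{1:i-1},V_t)=H(\mathbf Y\mid U_{1:i-1},V_t)-H(\mathbf Y\mid U_{1:i-1},V_{t+1}).$$
Sum over $i\le n$ and average over $t=N,\dots,N+L-1$. For some $t$,
$$I(U_{1:n};Y_{n+1}\mid Y_{1:n},V_t)\le I(U_{1:n};\mathbf Y\mid V_t)\le\frac{n\log G_{\mathcal F}(M)}L<\frac{\delta^2}9 .$$
Lemma 8 gives
$$R(Y_{n+1}\mid Y_{1:n},V_t)\le\big(\sqrt{\mathbb E\ell_A}+\delta/3\big)^2<\mathbb E\ell_A+\delta.$$
Apply Lemma 7 with $c=1$. $\square$

**Proposition 6.** Let $X$ be uniform in $\mathbb F_2^d$, and set
$$Y=\langle X,\theta\rangle+E,\qquad \tilde Y=\langle X,\theta\rangle+\tilde E.$$
Independently of $X$, the pair $(E,\tilde E)$ equals $(1,0)$ and $(0,1)$ with probability $\alpha$ each, and equals $(0,0)$ otherwise.

Every record with $Y=\tilde Y$ is a noiseless equation in $\theta$. Among $5d$ records there are $T\sim\operatorname{Bin}(5d,1-2\alpha)$ such equations. Gaussian elimination fails to recover $\theta$ with probability at most $\mathbb E2^{d-T}\le2^d(3/4)^{5d}\le2^{-d}$. This gives the paired learner.

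The clean and noisy examples of a fresh learner are all independent LPN samples with the same secret and rate. If the learner had error at most $\frac12-c$ for every $\theta$, testing its prediction on one more sample would distinguish LPN samples from uniform ones with advantage $c$. This contradicts the assumption. $\square$
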